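\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Th}{\widehat\Theta}
\newcommand{\Pk}{\mathsf P}
\allowdisplaybreaks

\begin{document}

\title[Adaptive stabilization of dense linear networks]{Adaptive Stabilization of Dense Linear Networks with Matched Uncertainty: Polylogarithmic Learning Time under Bounded Absolute Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning to stabilize an unknown $n$-dimensional linear system along one trajectory can force the state to grow exponentially in $n$. We ask which geometric properties of the unknown matrix $\Theta$ cause this growth. The plant has matched linear uncertainty, a known stable nominal part, a known well-conditioned input matrix, and bounded adversarial disturbances. Let $R\ge1$ bound the induced $\ell_p$ norm of the entrywise absolute value of $\Theta$. We construct a randomized controller that, with high probability, finds a stabilizing periodic gain in $O(R^2\ln^3(nR))$ steps, with peak state $\exp(O(R^2\ln^3(nR)))$. Networks with bounded absolute row sums, and nonnegative networks of bounded gain, are thus stabilized in polylogarithmic time, although they may have $n^2$ unknown entries and $n$ unstable modes. For bounded gain in an arbitrary norm, we obtain a similar bound in terms of the Dvoretzky dimension. For fully actuated plants we prove converses. The exponent $R^2$ is optimal up to a factor $\ln^3 n$ when $200\le R\le\sqrt n$. On induced $\ell_p$ balls of large fixed radius, the logarithm of the minimax peak is $n^{2\min\{1/p,\,1-1/p\}}$ up to the same factor. On the induced $\ell_\infty$ ball of any fixed radius above one, it is of exact order $\sqrt{n\ln n}$ for deterministic controllers, so randomization is necessary.
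\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem description}

We study the regulation of
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+B(\Theta x_t+u_t)+w_t ,
\end{equation}
with state $x_t\in\R^n$, $n\ge2$, and input $u_t\in\R^m$, $m\le n$. The matrices $A$ and $B$ are known, and $\Theta\in\R^{m\times n}$ is not. This is the matched-uncertainty model of Boveiri and Mohajerin Esfahani \cite{BM}, with the state as regressor, the nominal feedback absorbed into $A$, and a disturbance added. No stabilizing gain is given, and the state cannot be reset.

\begin{assumption}[Nominal model and disturbances]\label{ass}
The spaces $\R^n$ and $\R^m$ carry norms with $\|v\|_\infty\le\|v\|\le\|v\|_1$, and matrices carry the induced norms. The matrix $B$ has a left inverse $B^+$, and for known $\kappa\ge1$ and $\rho\in(0,1)$,
\[
\|A^t\|\le\kappa\rho^t\quad(t\ge0),\qquad \|B\|\le1,\qquad\|B^+\|\le\kappa .
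\]
Moreover, $\|x_0\|_\infty\le1$ and $\|w_t\|_\infty\le1$ for all $t$.
\end{assumption}

The normalization of the norms holds for every $\ell_p$ norm, and for any norm written in an Auerbach basis. The matrix $\Theta$ is fixed before the controller draws its random numbers. The disturbance $w_t$ may depend on $\Theta$ and on the whole history up to and including $u_t$.

The main special case is the \emph{fully actuated network}
\begin{equation}\label{eq:network}
x_{t+1}=\Theta x_t+u_t+w_t ,
\end{equation}
for which $\kappa=1$ and $\rho=1/2$ are admissible in every norm. For a set $\Omega$ of $n\times n$ matrices, the \emph{minimax peak} $\Pk(\Omega)$ is the infimum of all $M$ with the following property: some causal randomized controller achieves $\sup_t\|x_t\|_\infty\le M$ in \eqref{eq:network} with probability at least $1/2$, for every $\Theta\in\Omega$ and all admissible $x_0$ and $w$. Restricting to deterministic controllers defines $\Pk_{\rm det}(\Omega)$.

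\textbf{Control law.} After a learning phase of $T$ steps, we cycle through $H$ estimates:
\begin{equation}\label{eq:law}
u_t=-\Th_{(t-T)\bmod H}\,x_t,\qquad t\ge T .
\end{equation}
None of the estimates needs to be close to $\Theta$, or to be stabilizing on its own.

\subsection{Contributions}

\textbf{Parameter update law.} Each estimate is computed from $q$ pairs $(z^k,y^k)$ with $\|y^k-\Theta z^k\|\le\eta$, produced by the experiments of Section~\ref{sec:main}. Its $i$th row solves the linear program
\begin{equation}\label{eq:update}
\boxed{\ \min_{\|\theta\|_\infty\le R}\ \sum_{j=1}^n\widehat d_j|\theta_j|
\quad\text{s.t.}\quad|y^k_i-\langle\theta,z^k\rangle|\le\eta\ \ (k\le q),
\qquad \widehat d_j:=\Big(\frac1q\sum_{k=1}^q(z^k_j)^2\Big)^{1/2}.\ }
\end{equation}
The geometry is a weighted $\ell_1$ norm, with weights taken from the data.

\textbf{(i) Stabilization in polylogarithmic time.} Let $|\Theta|$ be the entrywise absolute value of $\Theta$, and define the \emph{absolute gain}
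\[
\mathsf r_p(\Theta):=\big\|\,|\Theta|\,\big\|_{p\to p}.
\]
Suppose that Assumption~\ref{ass} holds in $\ell_p$ and that $\mathsf r_p(\Theta)\le R$, where $R\ge1$. With high probability, \eqref{eq:law} is stabilizing, and both $T$ and the logarithm of the peak state are $O(R^2\ln^3(nR))$, with constants depending only on $\kappa$ and $\rho$ (Theorem~\ref{thm:abs}). We assume nothing about sparsity, rank or the spectrum. The peak bound can also be attained without knowing $R$ (Corollary~\ref{cor:unknown}).

\textbf{(ii) Arbitrary geometries.} If $\Theta$ has bounded gain in an arbitrary norm, a second update law gives a similar guarantee. Up to logarithms, the relevant dimension is that of the largest nearly Euclidean subspace of the input space (Theorem~\ref{thm:dv}).

\textbf{(iii) Optimality.} For \eqref{eq:network}, the exponent $R^2$ is optimal up to a factor $\ln^3 n$ when $200\le R\le\sqrt n$. For a fixed, sufficiently large radius $L$, we obtain the following orders (Corollary~\ref{cor:minimax}).
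\begin{center}
\begin{tabular}{ll}
\hline
Class $\Omega$ & $\ln\Pk(\Omega)$\\
\hline
$\|\Theta\|_{2\to2}\le L$ & $n$, up to logarithms (known \cite{CH})\\
$\|\Theta\|_{p\to p}\le L$, $1<p<\infty$ & $n^{2\min\{1/p,\,1-1/p\}}$, up to a factor $\ln^3n$\\
$\|\Theta\|_{p\to p}\le L$, $p\in\{1,\infty\}$ & $O(\ln^3n)$\\
$\|\Theta\|_{p\to p}\le L$ with nonnegative entries, any $p$ & $O(\ln^3n)$\\
\hline
\end{tabular}
\end{center}

\textbf{(iv) Necessity of randomization.} For \eqref{eq:network} on the class $\|\Theta\|_{\infty\to\infty}\le L$, with $L>1$ fixed, $\ln\Pk_{\rm det}$ has exact order $\sqrt{n\ln n}$ (Theorem~\ref{thm:det}).

\subsection{Motivation and related literature}

The thesis of \cite{BM} is that poor transients in high dimensions come from Euclidean adaptation, and can be avoided by respecting the geometry of $\Theta$. The regret bounds proved there contain gradient norms along the closed-loop trajectory, so they do not bound the transient in advance. For row-stochastic matrices they also grow with the number of rows. Section~\ref{sec:example} shows that the transient can indeed be exponential when the state dimension grows. Our results establish a form of the thesis for linear regressors, using a different controller. Some restriction on the regressor is needed (Remark~\ref{rem:regressor}).

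\textbf{Learning to stabilize.} Chen and Hazan \cite{CH} proved that a cost exponential in $n$ is unavoidable on a spectral-norm ball, even for \eqref{eq:network} without noise. Smaller sample counts or costs are known when there are few unstable modes \cite{HWQ,ZNQ}, when the dynamics have low intrinsic dimension \cite{WP}, or when interactions are local on a known graph \cite{YHW}. The sparse regulator of \cite{IJV} starts from a stabilizing gain. Data-driven design for positive systems is studied in \cite{MDSS}. Ho \cite{Ho} finds the exact deterministic minimax peak in dimension one, where probing does not help. We know of no earlier bound subexponential in $n$ for the last two classes in the table, or for the second class with $p\ne2$.

\textbf{Origins of the tools.} Training one rule per time step, on the distribution created by the earlier rules, is the forward-training idea of Ross and Bagnell \cite{RB}. Periodic control of time-invariant plants is classical \cite{KPT}. Probes of geometrically increasing amplitude, and the Gaussian argument behind Theorem~\ref{thm:lower}, come from \cite{CH}. Lemma~\ref{lem:mesh} is a standard consequence of Gordon's theorem \cite{Gordon}; compare \cite{PT,RWY}. Section~\ref{sec:det} uses the exponentiated-gradient analysis of \cite{KW} and a packing argument for Gelfand widths \cite{FPRU}. The new step is that a logarithmic number of average-case predictions, made along one unstable trajectory, yields a gain that contracts \emph{every} state.

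\textbf{Paper structure.} Section~\ref{sec:example} gives the example. Section~\ref{sec:main} reduces stabilization to prediction, and Sections~\ref{sec:abs} and~\ref{sec:dv} solve the prediction problem. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:det} treats deterministic controllers. Section~\ref{sec:end} lists what remains open.

\textbf{Notation.} We write $\|M\|_{p\to p'}$ for the operator norm from $\ell_p$ to $\ell_{p'}$, $\|M\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_*$ for a dual norm. The letter $g$, with or without indices, denotes a standard Gaussian vector of the appropriate size. The positive constants $c$ and $C$ may change between occurrences and depend only on $\kappa$ and $\rho$. For \eqref{eq:network} they are absolute. A subscript $L$ allows dependence on $L$.

\section{Motivating Example: Mirror Descent on a Large Network}\label{sec:example}

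Consider \eqref{eq:network} with $n$ even, $w=0$ and $x_0=e_1-e_2$. Let $\Theta e_j=Le_{j+2}$, with indices modulo $n$ and $L>1$. Thus $\Theta$ is $L$ times a row-stochastic matrix, and all its eigenvalues have modulus $L$. The scheme of \cite{BM} takes the form
\[
u_t=-\nabla f^*(Z_t)\,x_t,\qquad Z_{t+1}=Z_t+\alpha_t\,x_{t+1}x_t^\top ,
\]
with a mirror map $f$ and step sizes $\alpha_t$. Suppose that $f$ is invariant under column permutations and that the columns of $Z_0$ are equal. This covers the entrywise, Schatten and row-wise entropic updates of \cite{BM}, with the initializations used there. For the entropic update, the factor $L$ is moved into the regressor.

We claim that
\[
x_t=L^t(e_{2t+1}-e_{2t+2}),\qquad 0\le t<n/2 .
\]
If this holds up to time $t$, then $Z_t-Z_0$ vanishes outside its first $2t$ columns. Columns $2t+1$ and $2t+2$ of $Z_t$ therefore agree, and by invariance so do those of $\nabla f^*(Z_t)$. Hence $u_t=0$, which proves the claim.

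The peak is exponential in $n$ for all step sizes, because the rows make their errors one after another. The controller below makes all rows learn at once.

\section{Periodic Gains for Adaptive Stabilization}\label{sec:main}

Few samples are needed to predict $\Theta z$ when $z$ has a given Gaussian distribution. The prediction error is a smaller Gaussian vector with a different covariance, on which the same estimate may be useless. We therefore train a new estimate for the next time step. After logarithmically many steps, the Gaussian vector has shrunk by a power of $n$. By linearity, the closed loop is then a contraction.

\subsection{Preliminaries}

We measure the size of a Gaussian vector $Sg$ by a \emph{gauge}. This is a nonnegative function $N$ on matrices with $n$ or $m$ rows that is unchanged by inserting zero columns and satisfies
\begin{equation}\label{eq:gauge}
\begin{gathered}
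N(S+S')\le N(S)+N(S'),\qquad N(MS)\le\|M\|\,N(S),\\
\|Sv\|\le N(S)\|v\|_2,\qquad \nu:=N(I_m)\le n .
\end{gathered}
\end{equation}
The third property implies $\nu\ge1$.

For $g\in\R^q$ we have $\sqrt{q-1}\le\E\|g\|_2\le\sqrt q$, and $\|g\|_2$ deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$. We also use Gordon's theorem \cite{Gordon}: if $G$ is a standard Gaussian matrix with $q$ rows and $\mathcal T$ is a nonempty set of Euclidean unit vectors, then, with probability at least $1-e^{-s^2/2}$,
\begin{equation}\label{eq:gordon}
\inf_{u\in\mathcal T}\|Gu\|_2\ge\sqrt{q-1}-\E\sup_{u\in\mathcal T}\langle g,u\rangle-s .
\end{equation}

\begin{lemma}\label{lem:mesh}
Let $S$ have $n$ rows, let $q\ge5$, and let $\phi$ be a seminorm on $\R^n$ with $\E\sup_{\phi(v)\le1}\langle v,Sg\rangle\le\sqrt q/8$. For independent $g^1,\dots,g^q$, with probability at least $1-e^{-q/32}$,
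\[
\|S^\top v\|_2\le\max\Big\{\phi(v),\ 2\max_k|\langle v,Sg^k\rangle|\Big\}\qquad\text{for all }v\in\R^n .
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:gordon} to $\mathcal T=\{S^\top v:\phi(v)\le1,\ \|S^\top v\|_2=1\}$ with $s=\sqrt q/4$. Since $\sqrt{q-1}\ge\frac78\sqrt q$, we get $\max_k|\langle u,g^k\rangle|\ge1/2$ for all $u\in\mathcal T$. If $\|S^\top v\|_2>\phi(v)$, then $S^\top v/\|S^\top v\|_2\in\mathcal T$, and the claim follows.
\end{proof}

\subsection{Closed-loop stability and finite-time performance}

The design parameters are $R\ge1$ and $D\in[\ln(2n),n]$. Set
\[
\lambda=\frac{1+\rho}2,\qquad\gamma=\frac{4\kappa}{1-\rho},\qquad\Gamma=2R\gamma^2n^3,\qquad\eta=\Gamma^{-2},\qquad q=\lceil2^{13}\gamma^2R^2D\rceil ,
\]
and let $H$ be the least integer with $\lambda^H\le1/(2\Gamma)$. Then $\lambda^H\ge1/(4\Gamma)$ and
\begin{equation}\label{eq:const}
\frac{2\kappa}{\lambda-\rho}=\gamma,\qquad\frac1{1-\lambda}\le\frac\gamma2,\qquad H\le\gamma\ln(2\Gamma),\qquad 8nR\eta\le\frac{\lambda^H}2 .
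\end{equation}

The learning phase has stages $h=0,\dots,H-1$, each made of $q$ consecutive experiments. The $\ell$th experiment overall has amplitude $\sigma=\Gamma^{8\ell}$, for $\ell=1,\dots,qH$. An experiment of stage $h$ that starts at time $\tau$ draws fresh independent $g_0,\dots,g_h\in\R^m$ and applies
\begin{equation}\label{eq:experiment}
u_\tau=\sigma g_0,\qquad
u_{\tau+j}=-\Th_{j-1}x_{\tau+j}+\sigma\lambda^jg_j\quad(1\le j\le h),\qquad
u_{\tau+h+1}=0 .
\end{equation}
It records the pair
\[
z=x_{\tau+h+1}/\sigma,\qquad y=B^+(x_{\tau+h+2}-Ax_{\tau+h+1})/\sigma .
\]
An update law turns the $q$ pairs of stage $h$ into $\Th_h$. Learning ends at time $T=qH(H+3)/2$, and \eqref{eq:law} is used from then on.

\begin{definition}
An update law is \emph{accurate} for $\Theta$ and a gauge $N$ if the following holds for every fixed matrix $S$ with $n$ rows. With probability at least $1-(2n+1)e^{-q/32}$ over independent $g^1,\dots,g^q$, \emph{all} data of the form
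\begin{equation}\label{eq:data}
z^k=Sg^k+\xi^k,\qquad y^k=\Theta z^k+\zeta^k,\qquad\|\xi^k\|,\|\zeta^k\|\le\eta
\end{equation}
produce an estimate with $\|\Th\|\le nR$ and
\begin{equation}\label{eq:accurate}
N\big((\Theta-\Th)S\big)\le\frac{N(S)}{2\gamma}+8nR\eta\nu .
\end{equation}
\end{definition}

\begin{theorem}[Stability and transient]\label{thm:main}
Suppose that Assumption~\ref{ass} holds, that $\|\Theta\|\le R$, and that the update law is accurate for $\Theta$ and some gauge. Then $T\le CR^2D\ln^2(nR)$. Moreover, with probability at least $1-n^{-10}$, the closed loop under \eqref{eq:law} is exponentially stable, and
\begin{align}
\|x_t\|&\le4\Gamma^2\,2^{-(t-T)/H}\|x_T\|+8\Gamma^2H\sup_{s\ge T}\|w_s\|\qquad(t\ge T),\label{eq:iss}\\
\sup_{t\ge0}\max\{\|x_t\|,\|u_t\|\}&\le\exp\big(CR^2D\ln^2(nR)\big).\label{eq:peak}
\end{align}
\end{theorem}

For the proof, put $F_j=A+B(\Theta-\Th_j)$ and $\Phi_{h,j}=F_{h-1}\cdots F_j$, with $\Phi_{h,h}=I$. The response to the probes of stage $h$ is described by
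\[
S_h=\big[\,\Phi_{h,0}B,\ \ \lambda\Phi_{h,1}B,\ \ \dots,\ \ \lambda^h\Phi_{h,h}B\,\big].
\]
The next lemma passes from Gaussian inputs to arbitrary states.

\begin{lemma}\label{lem:contract}
Let $\|\Theta\|\le R$ and $0\le h\le H$. Suppose that
\begin{equation}\label{eq:induction}
\|\Th_j\|\le nR\quad\text{and}\quad N\big((\Theta-\Th_j)S_j\big)\le\nu\lambda^{j+1}\qquad\text{for all }j<h .
\end{equation}
Then $N(S_h)\le\gamma\nu\lambda^{h+1}$, and $\|\Phi_{h,j}\|\le\Gamma\lambda^{h-j}$ for $0\le j\le h$.
\end{lemma}

\begin{proof}
Let $V_0=I_m$ and $V_{j+1}=[(\Theta-\Th_j)S_j,\ \lambda^{j+1}I_m]$. Then $S_0=BV_0$ and $S_{j+1}=[AS_j,\,0]+BV_{j+1}$. By \eqref{eq:induction}, $N(V_j)\le2\nu\lambda^j$ for $j\le h$. Hence \eqref{eq:gauge} and \eqref{eq:const} give
\[
N(S_h)\le\sum_{j=0}^h\|A^{h-j}B\|\,N(V_j)\le2\kappa\nu\sum_{j=0}^h\rho^{h-j}\lambda^j\le\frac{2\kappa\nu\lambda^{h+1}}{\lambda-\rho}=\gamma\nu\lambda^{h+1}.
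\]
The matrix $\lambda^j\Phi_{h,j}B$ is a block of $S_h$, and $\|v\|_2\le\sqrt n\,\|v\|$ on $\R^m$. The last two properties in \eqref{eq:gauge} therefore yield
\[
\|\Phi_{h,j}B\|\le\gamma n^{3/2}\lambda^{h+1-j}.
\]
Finally, telescoping gives
\[
\Phi_{h,j}=A^{h-j}+\sum_{i=j}^{h-1}\Phi_{h,i+1}B(\Theta-\Th_i)A^{i-j}.
\]
Since $\|\Theta-\Th_i\|\le2nR$, we conclude that
\[
\|\Phi_{h,j}\|\le\kappa\rho^{h-j}+2\kappa\gamma Rn^{5/2}\sum_{i=j}^{h-1}\lambda^{h-i}\rho^{i-j}\le(\kappa+\gamma^2Rn^{5/2})\lambda^{h-j}\le\Gamma\lambda^{h-j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on $T$ follows from \eqref{eq:const} and $\ln\Gamma\le C\ln(nR)$.

\emph{The good event.} The matrix $S_h$ is determined before stage $h$ starts, so it is independent of the probes of that stage. For each $h$, we require the accuracy event for $S=S_h$, where $g^k$ stacks the probes of the $k$th experiment of the stage. This event covers all perturbations in \eqref{eq:data}, including those that depend on the probes. We also require every probe entry to have modulus at most $\Gamma/n$, so that $\|g_j\|\le\Gamma$. These requirements fail with probability at most
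\[
H(2n+1)e^{-q/32}+2qH^2n\,e^{-\Gamma^2/(2n^2)}.
\]
Put $a=\gamma R\ge4$. Then $H\le2a^3n^3$ and $q\le2^{14}a^2n$, so the failure probability is at most
\[
6a^3n^4(2n)^{-256a^2}+2^{17}a^8n^8e^{-32a^2n^4}\le n^{-10}.
\]
We work on the good event from now on.

\emph{The learning phase.} We show by induction that \eqref{eq:induction} holds at the start of stage $h$, and that an experiment of amplitude $\sigma$ starts with $\|x_\tau\|\le\sigma\Gamma^{-4}$. Both statements hold initially, because $\|x_0\|\le n\le\Gamma^4$.

Consider an experiment of stage $h$. By \eqref{eq:experiment}, for $0\le j\le h$,
\[
x_{\tau+j+1}=\sigma\sum_{i=0}^j\lambda^i\Phi_{j,i}Bg_i+r_j,\qquad
r_j:=\Phi_{j,0}(A+B\Theta)x_\tau+\sum_{i=0}^j\Phi_{j,i}w_{\tau+i}.
\]
Lemma~\ref{lem:contract} applies with each $j\le h$ in place of $h$. Using $\|w_t\|\le n$, we obtain
\[
\|r_j\|\le\Gamma(\kappa+R)\sigma\Gamma^{-4}+\Gamma n\gamma/2\le\sigma\eta,
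\qquad
\|x_{\tau+j+1}\|\le\sigma(j+1)\lambda^j\Gamma^2+\sigma\eta\le\sigma\Gamma^3 .
\]
The last step uses $(j+1)\lambda^j\le1/(1-\lambda)$. All inputs of the experiment thus have norm at most $nR\sigma\Gamma^3+\sigma\Gamma\le\sigma\Gamma^4$. Its final state satisfies
\[
\|x_{\tau+h+2}\|\le(\kappa+R)\sigma\Gamma^3+n\le\sigma\Gamma^4 .
\]
This is the starting condition for the next experiment, whose amplitude is $\sigma\Gamma^8$.

The recorded pair has the form \eqref{eq:data} with $S=S_h$, $\xi=r_h/\sigma$ and $\zeta=B^+w_{\tau+h+1}/\sigma$. Indeed, $\|\zeta\|\le\kappa n\Gamma^{-8}\le\eta$. At the end of the stage, accuracy, Lemma~\ref{lem:contract} and \eqref{eq:const} give $\|\Th_h\|\le nR$ and
\[
N\big((\Theta-\Th_h)S_h\big)\le\tfrac12\nu\lambda^{h+1}+\tfrac12\nu\lambda^H\le\nu\lambda^{h+1}.
\]
This completes the induction. In particular, all states and inputs of the learning phase, including $x_T$, have norm at most $\Gamma^{8qH+4}$.

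\emph{The periodic phase.} Lemma~\ref{lem:contract} with $h=H$ gives $\|\Phi_{H,0}\|\le\Gamma\lambda^H\le1/2$. An interval of $s$ steps consists of at least $s/H-2$ full periods and at most two incomplete ones, each of gain at most $\Gamma$. Its transition matrix therefore has norm at most $4\Gamma^22^{-s/H}$. This proves exponential stability. Since $\sum_{s\ge0}2^{-s/H}\le2H$, it also proves \eqref{eq:iss}. Together with $\|u_t\|\le nR\|x_t\|$ for $t\ge T$ and the bound for the learning phase, this gives \eqref{eq:peak}.
\end{proof}

\begin{remark}[Regret]
The regret of \cite{BM} corresponds here to $\frac12\sum_t\|B(\Theta x_t+u_t)\|_2^2$. When $w=0$, summing \eqref{eq:iss} shows that on the good event it is at most $\exp(CR^2D\ln^2(nR))$ over the infinite horizon. This bound contains no quantity that depends on the trajectory.
\end{remark}

\section{Bounded Absolute Gain of $\Theta$}\label{sec:abs}

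We now show that \eqref{eq:update} is accurate with $D=\ln(2n)$. Ties are broken by taking the solution of least Euclidean norm.

\begin{theorem}[Bounded absolute gain]\label{thm:abs}
Let $1\le p\le\infty$ and $R\ge1$. Suppose that Assumption~\ref{ass} holds for the $\ell_p$ norms and that $\mathsf r_p(\Theta)\le R$. Use the update \eqref{eq:update} with $D=\ln(2n)$. Then $T\le CR^2\ln^3(nR)$. With probability at least $1-n^{-10}$, the law \eqref{eq:law} is exponentially stabilizing, \eqref{eq:iss} holds, and
\[
\sup_{t\ge0}\max\{\|x_t\|_p,\|u_t\|_p\}\le\exp\big(CR^2\ln^3(nR)\big).
\]
The controller solves $mH$ linear programs and does not depend on $p$.
\end{theorem}

\begin{proof}
Let $d(S)$ be the vector of Euclidean row norms of $S$, and put $N(S)=\|d(S)\|_p$. This is a gauge with $\nu=m^{1/p}$. Only the second property in \eqref{eq:gauge} needs comment. For $p<\infty$ it holds because $\E\|Sg\|_p^p$ is a fixed multiple of $N(S)^p$. For $p=\infty$ it follows from $d(MS)\le|M|\,d(S)$. Since $\|\Theta\|_{p\to p}\le\mathsf r_p(\Theta)\le R$, it remains to verify accuracy and apply Theorem~\ref{thm:main}.

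Fix $S$ and write $d=d(S)$. Define
\[
\phi(v)=\frac1{8\gamma R}\sum_jd_j|v_j| .
\]
Each $(Sg)_j/d_j$ with $d_j>0$ is standard normal, so
\[
\E\sup_{\phi(v)\le1}\langle v,Sg\rangle\le8\gamma R\sqrt{2\ln(2n)}\le\sqrt q/8 .
\]
With probability at least $1-(2n+1)e^{-q/32}$, the conclusion of Lemma~\ref{lem:mesh} holds and, for every $j$, the root mean square of $(Sg^1)_j,\dots,(Sg^q)_j$ lies in $[d_j/2,\,3d_j/2]$. On this event, any data \eqref{eq:data} satisfy
\[
\tfrac12d_j-\eta\le\widehat d_j\le\tfrac32d_j+\eta .
\]

Let $\theta$ be a row of $\Theta$, let $\widehat\theta$ be its estimate, and put $v=\theta-\widehat\theta$. The row $\theta$ is feasible in \eqref{eq:update}, and both rows have $\ell_1$ norm at most $nR$. Optimality of $\widehat\theta$ gives $\sum_jd_j|\widehat\theta_j|\le3\sum_jd_j|\theta_j|+4nR\eta$, and therefore
\[
\phi(v)\le\frac1{2\gamma R}\sum_jd_j|\theta_j|+n\eta .
\]
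Feasibility of both rows gives
\[
|\langle v,Sg^k\rangle|\le|\langle v,z^k\rangle|+\eta\|v\|_1\le2\eta+2nR\eta\le4nR\eta .
\]
Applying Lemma~\ref{lem:mesh} to each row, we obtain the componentwise inequality
\[
d\big((\Theta-\Th)S\big)\le\frac1{2\gamma R}\,|\Theta|\,d(S)+8nR\eta\,\mathbf 1 .
\]
Taking $\ell_p$ norms proves \eqref{eq:accurate}. Finally, all absolute row and column sums of $\Th$ are at most $nR$, so $\|\Th\|_{p\to p}\le nR$.
\end{proof}

\begin{remark}[Structures covered]\label{rem:structures}
We have $\mathsf r_p(\Theta)=\|\Theta\|_{p\to p}$ if $p\in\{1,\infty\}$, or if $\Theta$ has nonnegative entries. This includes multiples of row-stochastic and column-stochastic matrices. If each row has at most $s$ nonzero entries, the Cauchy--Schwarz inequality gives $\mathsf r_2(\Theta)\le\sqrt s\,\|\Theta\|_{2\to2}$. Also, $\mathsf r_2(\Theta)\le\|\Theta\|_{\rm F}$, which covers the sparse, group-sparse, low-rank and density matrices of \cite{BM}. Since $\mathsf r_p$ is a norm, sums of matrices with small $\mathsf r_p$ are covered too.

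The theorem matters most when $\|\Theta\|_{\rm F}^2$ is large, for example of order $n$. For \eqref{eq:network} with small Frobenius norm, the gradient step in Appendix~\ref{app:upper} already suffices.
\end{remark}

\begin{corollary}[No prior bound]\label{cor:unknown}
Suppose that Assumption~\ref{ass} holds for the $\ell_p$ norms. There is one randomized controller such that, for every $\Theta\in\R^{m\times n}$, with probability at least $1-n^{-10}$,
\[
\sup_t\|x_t\|_\infty\le\exp\big(CR_*^2\ln^3(nR_*)\big),\qquad R_*:=\max\{1,\mathsf r_p(\Theta)\}.
\]
\end{corollary}

\begin{proof}
Let $E_j$ be the peak bound of Theorem~\ref{thm:abs} for $R=2^j$. For $j=0,1,\dots$, run that controller with fresh probes and all signals divided by $M_j=\max\{1,\|x\|_\infty\}$, where $x$ is the state at the start of run $j$. Move to the next run if a linear program is infeasible, or if the state or the proposed input exceeds $M_jE_j$ in the $\ell_\infty$ norm.

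By \eqref{eq:plant}, all states of run $j$, and also $M_{j+1}$, are bounded by $n(\kappa+R_*+2)M_jE_j$. If the first run with $2^j\ge R_*$ is reached, it is never abandoned, with probability at least $1-n^{-10}$. Summing the logarithms of the growth factors up to that run proves the claim.
\end{proof}

\section{General Norms and Euclidean Subspaces}\label{sec:dv}

For a matrix $S$ with $m$ rows, let $b(S)=\max_{\|v\|_2\le1}\|Sv\|$. The \emph{Dvoretzky dimension} of the norm on $\R^m$ is
\[
\mathsf k:=\sup_{S\ne0}\frac{\E\|Sg\|^2}{b(S)^2}.
\]
Since $S$ has rank at most $m$, we have $\mathsf k\le m$. By Milman's form of Dvoretzky's theorem \cite{MS}, $\mathsf k$ equals, up to absolute factors, the largest dimension of a subspace within Banach--Mazur distance $2$ of a Euclidean space.

In this section the estimate is the matrix of least Frobenius norm that satisfies
\begin{equation}\label{eq:update2}
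\boxed{\ \|\Th\|\le R,\qquad\|y^k-\Th z^k\|\le\eta\quad(k\le q).\ }
\end{equation}
This is a convex problem. We do not claim that it is efficiently solvable for every norm.

\begin{theorem}[Arbitrary norms]\label{thm:dv}
Suppose that Assumption~\ref{ass} holds and that $\|\Theta\|\le R$, where $R\ge1$. Then the conclusions of Theorem~\ref{thm:main} hold for the update \eqref{eq:update2} with $D=\max\{\mathsf k,\ln(2n)\}$.
\end{theorem}

\begin{proof}
Let $N(S)=(\E\|Sg\|^2)^{1/2}$. This is a gauge. The third property in \eqref{eq:gauge} follows from Jensen's inequality, conditioning on $\langle g,v\rangle$, and the fourth from $\|g\|\le\|g\|_1$.

Accuracy is trivial for $S=0$. For $S\ne0$, put
\[
\phi(v)=\frac{N(S)}{4\gamma R\sqrt D}\,\|v\|_* .
\]
Then $\E\sup_{\phi(v)\le1}\langle v,Sg\rangle\le4\gamma R\sqrt D\le\sqrt q/8$, so Lemma~\ref{lem:mesh} applies.

The matrix $\Theta$ is feasible in \eqref{eq:update2}. Let $E=\Theta-\Th$, so that $\|E\|\le2R$ and
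\[
\|ESg^k\|\le\|Ez^k\|+\|E\xi^k\|\le4R\eta .
\]
Use Lemma~\ref{lem:mesh} with $v=E^\top\psi$, and take the supremum over $\|\psi\|_*\le1$. This gives
\[
b(ES)\le\frac{N(S)}{2\gamma\sqrt D}+8R\eta .
\]
Since $N(ES)\le\sqrt D\,b(ES)$, $D\le n$ and $\nu\ge1$, inequality \eqref{eq:accurate} follows.
\end{proof}

\section{Lower Bounds for Randomized Controllers}\label{sec:lower}

This section and the next concern the network \eqref{eq:network}. The following theorem embeds the Gaussian construction of \cite{CH} into a given class. We include the proof for completeness.

\begin{theorem}[Euclidean obstruction]\label{thm:lower}
Let $r\ge200$, and let $U\in\R^{n\times r}$ and $V\in\R^{r\times n}$ satisfy $VU=I_r$. If $\Omega$ contains $UGV$ whenever $\|G\|_{2\to2}\le12$, then $\Pk(\Omega)\ge2^{\lfloor r/2\rfloor}$.
\end{theorem}

\begin{proof}
Let $w=0$, and let $x_0$ maximize $\|Vx\|_2$ over $\|x\|_\infty\le1$. Draw $G$ with independent centered Gaussian entries of variance $16/r$, and take $\Theta=UGV$. Then $y_t=Vx_t$ obeys $y_{t+1}=Gy_t+Vu_t$. Let $\delta_t$ be the Euclidean distance from $y_t$ to the span of $y_0,\dots,y_{t-1}$, with $\delta_0=\|y_0\|_2$. By the choice of $x_0$, we have $\|x_t\|_\infty\ge\delta_t/\delta_0$.

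Condition on the controller's random numbers and on $Gy_0,\dots,Gy_{t-1}$. These determine $x_0,\dots,x_t$ and $u_t$. By induction and rotation invariance, the restriction of $G$ to the orthogonal complement of $y_0,\dots,y_{t-1}$ still has its original law. Thus $y_{t+1}$ has the conditional law of a fixed vector plus $4\delta_tg/\sqrt r$.

For $t<\lfloor r/2\rfloor$, the orthogonal complement of $y_0,\dots,y_t$ has dimension $k\ge r/2$. A shift cannot increase the Gaussian measure of a centered ball (Anderson's inequality). Hence the conditional probability of $\delta_{t+1}<2\delta_t$ is at most
\[
\mathbb P(\chi_k^2\le r/4)\le\mathbb P(\chi_k^2\le k/2)\le e^{-k/16}\le e^{-r/32}.
\]
Also, $\mathbb P(\|G\|_{2\to2}>12)\le e^{-r/2}$ by \cite[Theorem II.13]{DS}. With probability at least $1-\frac r2e^{-r/32}-e^{-r/2}>\frac12$, we therefore have both $\Theta\in\Omega$ and $\|x_{\lfloor r/2\rfloor}\|_\infty\ge2^{\lfloor r/2\rfloor}$. By Fubini's theorem, some fixed $\Theta\in\Omega$ produces this peak with probability above $1/2$.
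\end{proof}

The Gaussian type-2 constant of a norm is the least $\mathsf t$ such that $\E\|Sg\|^2\le\mathsf t^2\sum_j\|Se_j\|^2$ for all $S$.

\begin{corollary}[Minimax peaks]\label{cor:minimax}
The following bounds hold for \eqref{eq:network}.
\begin{enumerate}
\item[(a)] Let $1\le p\le\infty$, $200\le R\le\sqrt n$ and $\Omega=\{\mathsf r_p(\Theta)\le R\}$. Then
\[
cR^2\le\ln\Pk(\Omega)\le CR^2\ln^3n .
\]
\item[(b)] Let $1\le p\le\infty$, $\beta=\min\{1/p,1-1/p\}$, $L\ge1$ and $\Omega=\{\|\Theta\|_{p\to p}\le L\}$. Then
\[
\ln\Pk(\Omega)\le CL^2n^{2\beta}\ln^3(nL).
\]
On the nonnegative matrices in $\Omega$, the factor $n^{2\beta}$ can be dropped. If $\beta>0$, $L\ge96/\sqrt\beta$ and $n^{2\beta}\ge3200$, then $\ln\Pk(\Omega)\ge cn^{2\beta}$.
\item[(c)] Take any norm normalized as in Assumption~\ref{ass}, with $\mathsf k\ge C$. Let $L\ge24\,\mathsf t$ and $\Omega=\{\|\Theta\|\le L\}$. Then
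\[
c\,\mathsf k\le\ln\Pk(\Omega)\le CL^2(\mathsf k+\ln n)\ln^2(nL).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The upper bound is Theorem~\ref{thm:abs}. For the lower bound, take $r=\lfloor R^2/144\rfloor$, let $U$ embed the first $r$ coordinates, and put $V=U^\top$. If $\|G\|_{2\to2}\le12$, all row and column sums of $|G|$ are at most $12\sqrt r\le R$. Thus $\mathsf r_p(UGV)\le R$, and Theorem~\ref{thm:lower} applies.

(b) Each row of $\Theta$ has dual norm at most $\|\Theta\|_{p\to p}$, so H\"older's inequality gives $\mathsf r_p(\Theta)\le n^{1/p}\|\Theta\|_{p\to p}$. Applying this also to $\Theta^\top$ and the dual exponent gives $\mathsf r_p(\Theta)\le n^\beta\|\Theta\|_{p\to p}$. The upper bounds follow from Theorem~\ref{thm:abs} and Remark~\ref{rem:structures}.

For the lower bound, first let $p\ge2$. Put $r=\lfloor n^{2/p}/16\rfloor$, and draw an $n\times r$ standard Gaussian matrix $U$. The Chevet--Gordon inequality \cite{Gordon85} gives
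\[
\E\|U\|_{2\to p}\le\E\|g\|_p+\sqrt r\le2\sqrt p\,n^{1/p},\qquad g\in\R^n .
\]
The least singular value of $U$ is at least $\sqrt n-\sqrt r-\sqrt n/4\ge\sqrt n/2$ with probability at least $1-e^{-n/32}$ \cite[Theorem II.13]{DS}. By Markov's inequality, some such $U$ also has $\|U\|_{2\to p}\le4\sqrt p\,n^{1/p}$. Its pseudoinverse $V$ satisfies
\[
\|V\|_{p\to2}\le n^{1/2-1/p}\cdot2n^{-1/2}=2n^{-1/p}.
\]
Hence $\|UGV\|_{p\to p}\le96\sqrt p\le L$ whenever $\|G\|_{2\to2}\le12$, and Theorem~\ref{thm:lower} applies. For $p<2$, construct $(U,V)$ for the dual exponent and use $(V^\top,U^\top)$.

(c) The upper bound is Theorem~\ref{thm:dv}. Milman's theorem gives an isomorphism $U$ from $\ell_2^r$ onto a subspace, with $r\ge c\,\mathsf k$ and $\|U\|\|U^{-1}\|\le2$. By Maurey's theorem \cite{Maurey}, an operator from a subspace into a Hilbert space extends to the whole space with its norm multiplied by at most $\mathsf t$. Let $V$ be such an extension of $U^{-1}$. Then $\|UGV\|\le24\,\mathsf t$ whenever $\|G\|_{2\to2}\le12$, and Theorem~\ref{thm:lower} applies.
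\end{proof}

\begin{remark}[General regressors]\label{rem:regressor}
Theorem~\ref{thm:abs} does not extend to all the time-varying regressors allowed in \cite{BM}. Replace $\Theta x_t$ in \eqref{eq:network} by $\Theta e_{t+1}e_{t+1}^\top x_t$ for $t<n-1$. Take $w=0$, $x_0=e_1$, $\Theta e_n=0$ and $\Theta e_j=\theta_je_{j+1}$ for $j<n$, with independent $\theta_j$ uniform on $[-16,16]$. Then $\mathsf r_p(\Theta)\le16$.

The coordinate $s_t=(x_t)_{t+1}$ obeys $s_{t+1}=\theta_{t+1}s_t+(u_t)_{t+2}$, where $\theta_{t+1}$ is independent of the past. Since $\E|\theta_j-a|^{-1/2}\le1/2$ for every real $a$, we get $\E|s_t|^{-1/2}\le2^{-t}$. Under any controller, $|s_t|\ge2^t$ therefore holds with probability at least $1-2^{-t/2}$, for each $t<n$.
\end{remark}

\section{Deterministic Controllers}\label{sec:det}

On the class of bounded absolute row sums, randomized controllers achieve $\ln\Pk=O(\ln^3n)$. Deterministic controllers cannot, however they probe.

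\begin{theorem}[Deterministic minimax peak]\label{thm:det}
Fix $L>1$ and let $\Omega=\{\|\Theta\|_{\infty\to\infty}\le L\}$. For all sufficiently large $n$,
\[
c_L\sqrt{n\ln n}\le\ln\Pk_{\rm det}(\Omega)\le C_L\sqrt{n\ln n}.
\]
The lower bound holds even when $w=0$.
\end{theorem}

The lower bound uses the next lemma, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:null}
Fix $\alpha\in(0,1)$. There is $c_\alpha\in(0,1/8]$ such that the following holds for large $n$, with $k=\lceil\sqrt{n/\ln n}\,\rceil$. Take at most $c_\alpha\sqrt{n\ln n}$ vectors in $\R^n$ and a set $J$ of at least $n/2$ coordinates. Then there are a vector $a$ orthogonal to all the given vectors and a set $I\subset J$ such that
\[
\|a\|_1=1,\qquad|I|\le2k,\qquad\sum_{i\in I}|a_i|\ge1-\alpha .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The upper bound is proved in Appendix~\ref{app:upper}. For the lower bound, fix a deterministic controller. Take $w=0$, $x_0=e_1$, $\alpha=1-L^{-1/2}$ and $\tau=\lfloor c_\alpha\sqrt{n\ln n}\rfloor$. Note that $2k\tau\le n/2$.

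For each $t\le\tau$ we construct $\Theta^{(t)}\in\Omega$ with at most $2kt$ nonzero rows, together with a vector $a_t$. The closed-loop states $x_0,\dots,x_t$ generated by $\Theta^{(t)}$ will satisfy
\[
\|a_t\|_1=1,\qquad\langle a_t,x_s\rangle=0\quad(s<t),\qquad|\langle a_t,x_t\rangle|\ge L^{t/2}.
\]
Start with $\Theta^{(0)}=0$ and $a_0=e_1$.

For $t<\tau$, apply Lemma~\ref{lem:null} to $x_0,\dots,x_t$, with $J$ the set of zero rows of $\Theta^{(t)}$. This gives $a_{t+1}$ and $I$. Let $v$ equal the sign of $a_{t+1}$ on $I$ and zero elsewhere, and consider the two matrices
\[
\Theta^{(t)}\pm L\,v\,a_t^\top .
\]
Both belong to $\Omega$, because only zero rows are changed. Both reproduce $x_0,\dots,x_t$, because $a_t$ is orthogonal to the earlier states. They therefore lead to the same input $u_t$. The two resulting values of $\langle a_{t+1},x_{t+1}\rangle$ differ by at least
\[
2L(1-\alpha)L^{t/2}=2L^{(t+1)/2}.
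\]
One of them has modulus at least $L^{(t+1)/2}$, and we let $\Theta^{(t+1)}$ be the corresponding matrix. The fixed plant $\Theta^{(\tau)}$ then gives $\|x_\tau\|_\infty\ge L^{\tau/2}$.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:end}

Under matched linear uncertainty, a large number of unknown entries or unstable modes does not by itself force an exponential transient. Bounded absolute gain allows stabilization in polylogarithmic time. For fully actuated networks, the resulting exponents are optimal up to logarithms on large absolute-gain and induced $\ell_p$ balls, and the hard instances are embedded Euclidean systems. On the induced $\ell_\infty$ ball, the polylogarithmic exponent requires randomization.

Several questions remain open. Our randomized bounds differ by a factor $\ln^3n$ in the exponent, so they do not decide whether bounded absolute gain permits a polynomial peak. The constants are large, and the results describe scaling with dimension rather than a controller for moderate $n$. We do not know whether a time-invariant stabilizing gain can be learned equally fast, or whether the guarantees extend to an unknown input matrix.

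\appendix
\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:null}}\label{app:lemma}

Choose $k$ disjoint blocks of $M=\lfloor n/(2k)\rfloor$ coordinates in $J$. Consider the $M^k$ vectors that have one entry $1/k$ in each block and vanish elsewhere. For each of them, at most $2^kM^{k/2}$ vectors of the family differ from it in no more than $k/2$ blocks. Greedy selection therefore gives at least $(M/4)^{k/2}$ vectors of unit $\ell_1$ norm at mutual $\ell_1$ distance at least $1$. For large $n$ we have $M/4\ge n^{1/3}$, so their number is at least $\exp(\frac16\sqrt{n\ln n})$.

Let $Z$ be the orthogonal complement of the given vectors. The quotient space $\ell_1^n/Z$ has dimension $r\le c_\alpha\sqrt{n\ln n}$. By comparing volumes, its unit ball contains at most $(1+4/\alpha)^r$ points at mutual distance above $\alpha/2$. Choose $c_\alpha\le1/8$ with $c_\alpha\ln(1+4/\alpha)<1/6$. Then two selected vectors $v\ne v'$ satisfy
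\[
v-v'=a+z,\qquad a\in Z,\qquad\|z\|_1\le\alpha/2 .
\]
Let $I$ be the support of $v-v'$. We have $\|a\|_1\ge1/2$, and the $\ell_1$ mass of $a$ outside $I$ is at most $\alpha/2$. Normalizing $a$ proves the lemma.\qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:det}}\label{app:upper}

Let $\tau=\lceil\sqrt{n\ln n}\,\rceil$ and $s=\lfloor c\tau/\ln n\rfloor$. For a small absolute $c$ and large $n$, the restricted isometry property of random sign matrices \cite{BDDW} gives $G\in\{\pm1\}^{\tau\times n}$ with
\[
\tfrac12\|v\|_2\le\|Gv\|_2/\sqrt\tau\le\tfrac32\|v\|_2\qquad\text{for all $s$-sparse }v .
\]
Split an arbitrary $v$ into $s$-sparse pieces $v_0,v_1,\dots$ in order of decreasing magnitude. Then $\sum_{j\ge1}\|v_j\|_2\le\|v\|_1/\sqrt s$, and hence
\begin{equation}\label{eq:rip}
\|v\|_2\le2\|Gv\|_2/\sqrt\tau+4\|v\|_1/\sqrt s .
\end{equation}
Let $G_1,\dots,G_\tau\in\R^n$ be the rows of $G$, and put $G_{\tau+1}=0$.

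\emph{Probing with entropic updates.} Let $K=4L+1$. For $0\le t\le\tau$, apply
\[
u_t=-\Th_tx_t+K^{t+1}G_{t+1},
\]
with $\Th_t\in\Omega$ specified below. Put $z_t=x_t/K^t$, $\omega_t=w_t/K^t$ and $\varepsilon_t=(\Theta-\Th_t)z_t$. Then
\begin{equation}\label{eq:scaled}
z_{t+1}=G_{t+1}+(\varepsilon_t+\omega_t)/K .
\end{equation}
By induction, $\|z_t\|_\infty\le2$ for $t\le\tau+1$. The controller observes $\varepsilon_t+\omega_t$.

Write row $i$ of $\Theta$ as $L(\pi^+-\pi^-)$, where $\pi=(\pi^+,\pi^-)$ is a probability vector in $\R^{2n}$. Represent row $i$ of $\Th_t$ in the same way by $\pi_t$, with $\pi_0$ uniform. We use the row-wise entropic update of \cite{KW,BM} with constant step $\mu=1/(4L^2)$:
\[
\pi_{t+1,j}\propto\pi_{t,j}\exp\big(\mu(\varepsilon_{t,i}+\omega_{t,i})\psi_{t,j}\big),\qquad\psi_t=L(z_t,-z_t).
\]
Since $\|\psi_t\|_\infty\le2L$, Hoeffding's lemma gives
\[
\mathrm{KL}(\pi\|\pi_{t+1})-\mathrm{KL}(\pi\|\pi_t)
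\le-\mu\varepsilon_{t,i}(\varepsilon_{t,i}+\omega_{t,i})+\tfrac\mu2(\varepsilon_{t,i}+\omega_{t,i})^2
=\tfrac\mu2(\omega_{t,i}^2-\varepsilon_{t,i}^2).
\]
Summing yields $\sum_t\varepsilon_{t,i}^2\le8L^2\ln(2n)+2$. By \eqref{eq:scaled},
\begin{equation}\label{eq:close}
\sum_{t=1}^\tau(z_{t,i}-G_{t,i})^2\le C_L\ln n\qquad\text{for every }i .
\end{equation}

At time $\tau+1$, replace the estimate by a matrix $\Th_{\tau+1}\in\Omega$ with $\|x_{t+1}-u_t-\Th_{\tau+1}x_t\|_\infty\le1$ for all $t\le\tau$. One exists, because $\Theta$ qualifies. Each row $v$ of $\Theta-\Th_{\tau+1}$ satisfies $\|v\|_1\le2L$ and $|\langle v,z_t\rangle|\le2K^{-t}$. By \eqref{eq:close} and the triangle inequality, $\|Gv\|_2\le C_L\sqrt{\ln n}$. Then \eqref{eq:rip} gives $\|v\|_2^2\le C_L\ln n/\tau$, so
\begin{equation}\label{eq:frob}
\|\Theta-\Th_{\tau+1}\|_{\rm F}^2\le C_L\,n\ln n/\tau\le C_L\tau .
\end{equation}

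\emph{Gradient steps with a dead zone.} For $t>\tau$, apply $u_t=-\Th_tx_t$, and put $M_t=\max\{\|x_t\|_2,4\sqrt n\}$. Keep the estimate unless $\|x_{t+1}\|_2>M_t$. In that case $x_t\ne0$, and we set
\[
\Th_{t+1}=\Th_t+x_{t+1}x_t^\top/\|x_t\|_2^2 .
\]
At such a time, let $\varrho_t=\|x_{t+1}\|_2/\|x_t\|_2$. Since $\|w_t\|_2\le\|x_{t+1}\|_2/4$,
\[
\|\Theta-\Th_{t+1}\|_{\rm F}^2-\|\Theta-\Th_t\|_{\rm F}^2
=-\varrho_t^2+\frac{2\langle w_t,x_{t+1}\rangle}{\|x_t\|_2^2}\le-\frac{\varrho_t^2}2\le-\ln\varrho_t .
\]
We have $M_{t+1}\le\varrho_tM_t$ at these times, and $M_{t+1}\le M_t$ at all others. Hence $\ln M_t+\|\Theta-\Th_t\|_{\rm F}^2$ is nonincreasing for $t>\tau$. Together with \eqref{eq:frob} and $M_{\tau+1}\le4\sqrt n\,K^{\tau+1}$, this gives $\sup_t\|x_t\|_\infty\le\exp(C_L\tau)$.\qed

\end{document}
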